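\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\bm{e}}
\newcommand{\p}{\bm{p}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\HH}{\bm{H}}
\newcommand{\I}{\bm{I}}
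\newcommand{\J}{\bm{J}}
\newcommand{\M}{\bm{M}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\TMM}{T_{\mathrm{MM}}}
\newcommand{\TMU}{T_{\mathrm{MU}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}

\title{Extrapolation replaces the exact minimization step:\\ sharp rates for majorization-minimization Bregman proximal gradient algorithms and KL-NMF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The majorization-minimization Bregman proximal gradient algorithm with extrapolation (MMBPGe) and the proximal DC algorithm with extrapolation build a majorant at the current iterate and take one gradient step on it from an extrapolated point.
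We determine what this extrapolation gains on each individual instance.
Up to constant factors, $K$ iterations decrease the objective exactly as much as one proximal step in an explicit metric, and no other choice of momentum does better.
This law is global for quadratic kernels and convex composite objectives whose majorization gap is comparable to a quadratic form.
For general kernels, it holds near the local minimizers of smooth nonconvex problems.
At a minimizer with a positive definite Hessian, the time scale of the method is of order $\sqrt{T_0}+(1-\rho)T_0+\TMM$, where $\rho$ is the restart parameter and $T_0$ and $\TMM$ are the time scales of the method without extrapolation and of exact majorization-minimization (MM).
We also prove that the iterates follow those of exact MM, iteration by iteration.
Thus the extrapolation solves the MM subproblems at no extra cost, but does not accelerate MM itself.
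For nonnegative matrix factorization with the Kullback--Leibler divergence, MMBPGe tracks the EM algorithm, and at nondegenerate positive minimizers it beats the multiplicative updates by at most an absolute constant factor.
Building the majorant at the extrapolated point removes this barrier.
\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) approximates $\X\in\R_+^{m\times n}$ by a product of $\W\in\R_+^{m\times r}$ and $\HH\in\R_+^{r\times n}$.
For count data, the usual loss is the Kullback--Leibler (KL) divergence.
With a regularizer $g$, this gives the KL-NMF problem
\begin{align}
\min_{\W,\HH\ge0}\ f(\W,\HH)+g(\W,\HH),\qquad
f(\W,\HH):=\sum_{i,j}\Bigl(X_{ij}\log\frac{X_{ij}}{(\W\HH)_{ij}}-X_{ij}+(\W\HH)_{ij}\Bigr).\label{prob:klnmf}
\end{align}
Its classical solvers, the multiplicative updates (MU)~\cite{LeeSeung} and the EM algorithm~\cite{DLR,Hofmann}, are majorization-minimization (MM) methods.

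Takahashi, Tanaka, and Ikeda~\cite{TTI} proposed MMBPG, which replaces the minimization of the majorant by one Bregman proximal gradient step~\cite{BSTV}.
Their extrapolated version, MMBPGe, starts this step from $\y^k=\x^k+\beta_k(\x^k-\x^{k-1})$ but keeps the majorant built at $\x^k$.
The same design underlies the proximal difference-of-convex (DC) algorithm with extrapolation (pDCAe) of Wen, Chen, and Pong~\cite{WCP} and its Bregman version~\cite{TFT}.
Extrapolation makes all three methods much faster in experiments.
Their analyses prove convergence, but they show no gain from extrapolation.
Moreover, with the step-size used in the experiments of~\cite{TTI}, the potential function argument there needs a restart parameter $\rho<1/2$, whereas the experiments use $\rho=0.999$.

Several lines of work are related.
Mairal~\cite{Mairal} accelerated MM on convex problems, and Hien, Leplat, and Gillis~\cite{HLG} added extrapolation to MU, but both build the majorant at the extrapolated point.
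Lange~\cite{Lange} showed that one \emph{Newton} step on the majorant is locally as good as its exact minimization.
Lesens, Cohen, and U\c{c}ar~\cite{LCU} recently proved that, with one factor fixed, the majorant of MU lies below the one given by the Burg entropy.
That comparison concerns a single step without momentum.
Recent work on the convergence~\cite{CFS} and acceleration~\cite{YTT} of Bregman methods treats different iterations.
In continuous time, damping by a Hessian goes back to~\cite{AABR}, and methods with a fixed momentum below one are known to follow a rescaled gradient flow~\cite{KS}.
Upper bounds mixing $K^{-2}$ and $K^{-1}$ terms occur in other settings~\cite{CLO,GL}.
We know of no matching bounds for MMBPGe or pDCAe, either in the worst case or on a given instance.

In this paper, we give such bounds and identify the mechanism behind them.
\begin{enumerate}
\item The decrease after $K$ iterations is, up to constants, that of a single proximal step in which the kernel has weight $K^{-2}+(1-\rho)K^{-1}$ and the majorization gap has weight $K^{-1}$ (Theorems~\ref{thm:law} and~\ref{thm:local}).
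Hence the kernel enters at the accelerated rate and the gap does not.
No momentum in $[0,1]$ beats exact MM by more than a constant factor (Corollaries~\ref{cor:exact} and~\ref{cor:time}).
\item For momentum close to one, the $k$th iterate stays near the $k$th iterate of exact MM, with no rescaling of time (Theorems~\ref{thm:track-convex} and~\ref{thm:track}).
The kernel and the step-size affect only the error term.
\item For KL-NMF, these results apply to MMBPGe with the kernel, the step-size $1/L_k$, and the restart rule of~\cite{TTI}, for every $\rho\le1$.
They compare it with EM and MU, and show that a one-line change can be faster by an unbounded factor (Theorem~\ref{thm:nmf} and Remark~\ref{rem:example}).
\end{enumerate}
The starting point is to keep the majorization gap, which is discarded in the proof of the potential decrease in~\cite{TTI}.
It acts as a friction that persists when $\beta_k=1$.

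Section~\ref{sec:prelim} describes the algorithms.
Section~\ref{sec:main} proves the general results, Section~\ref{sec:nmf} applies them to KL-NMF, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
For $\M\succeq0$, let $\|\vv\|_{\M}^2:=\langle\vv,\M\vv\rangle$, and let $\M^\dagger$ be the pseudoinverse.
We write $a\lesssim b$ if $a\le cb$ for an \emph{absolute} constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
Constants in $O(\cdot)$ may depend on parameters that we specify.

\section{Preliminaries}\label{sec:prelim}
\subsection{Auxiliary Functions and Algorithms}
We minimize $\Psi:=f+g$ over $\cl C$, where $C\subset\R^d$ is open and convex and $g$ is proper, lower semicontinuous, and convex.
The kernel $\phi$ is strictly convex and differentiable on $C$, and $D_\phi(\uu,\y):=\phi(\uu)-\phi(\y)-\langle\nabla\phi(\y),\uu-\y\rangle$.
For each $\x\in C$, we have a differentiable auxiliary function $\hat f_{\x}\ge f$ with $\hat f_{\x}(\x)=f(\x)$.
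We call $G_{\x}:=\hat f_{\x}-f$ the \emph{majorization gap}.

Fix $\x^0\in C\cap\dom g$.
\emph{Exact MM} is the iteration $\bar\x^{k+1}\in\argmin(\hat f_{\bar\x^k}+g)$ with $\bar\x^0=\x^0$, which we assume to be well defined whenever we refer to it.
The extrapolated iteration starts from $\x^{-1}=\x^0$ and sets
\begin{align}
\y^k=\x^k+\beta_k(\x^k-\x^{k-1}),\qquad
\x^{k+1}=\argmin_{\uu\in\cl C}\Bigl\{\langle\nabla\hat f_{\x^k}(\y^k),\uu\rangle+g(\uu)+\frac1{\lambda_k}D_\phi(\uu,\y^k)\Bigr\},\label{alg}
\end{align}
where $\beta_k\in[0,1]$.
If $f=h-q$ with convex $h$ and $q$, the auxiliary function linearizes $q$, and $\phi=\frac12\|\cdot\|^2$, then~\eqref{alg} is pDCAe.

\subsection{Momentum and Restarts}
Nesterov's parameters~\cite{Nesterov} are $\theta_0=1$, $b_0=0$, and
$\theta_i=(1+\sqrt{1+4\theta_{i-1}^2})/2$, $b_i=(\theta_{i-1}-1)/\theta_i$ for $i\ge1$.
They satisfy $\theta_i^2-\theta_i=\theta_{i-1}^2$, so $\theta_i-\theta_{i-1}\in[1/2,1]$ and
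\begin{align}
\frac{i+2}2\le\theta_i\le i+1,\qquad \frac1{i+1}\le1-b_i\le\frac4{i+2}.\label{eq:theta}
\end{align}
MMBPGe uses $b_0,b_1,\ldots$ in turn as $\beta_k$.
It starts again from $b_0$ whenever the proposed point $\y^k$ leaves $C$ or satisfies
\begin{align}
D_\phi(\x^k,\y^k)>\rho D_\phi(\x^{k-1},\x^k).\label{eq:restart}
\end{align}
In the degenerate case $\x^k=\x^{k-1}$, we read this test as $\beta_k^2>\rho$.
We allow $\rho\in[0,1]$; the value $\rho=0$ gives MMBPG.

\begin{definition}
A momentum sequence is \emph{$\rho$-admissible} if $\beta_k^2\le\rho$ for all $k$, it is a concatenation of \emph{cycles} $b_0,\ldots,b_{N-1}$, and every cycle that is followed by another has a length $N$ with $b_N^2\ge\rho$.
\end{definition}
For a quadratic kernel, MMBPGe produces a $\rho$-admissible sequence.

\subsection{Proximal Decrease}
For $\M\succeq0$ and $\x\in\dom\Psi$, we define
\[
\Delta_{\M}(\x):=\sup_{\uu}\Bigl\{\Psi(\x)-\Psi(\uu)-\frac12\|\uu-\x\|_{\M}^2\Bigr\}.
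\]
This is the difference between $\Psi$ and its Moreau envelope.
It is nonnegative and nonincreasing in $\M$.

\begin{lemma}\label{lem:scale}
If $\Psi+\frac a2\|\cdot\|_{\M}^2$ is convex, then $(t-a)\Delta_{t\M}(\x)$ is nondecreasing in $t>a$.
\end{lemma}
\begin{proof}
Replacing $\Psi$ by $\Psi+\frac a2\|\cdot-\x\|_{\M}^2$, we may assume $a=0$.
For $t<t'$ and any $\uu$, test the supremum defining $\Delta_{t'\M}$ at $\x+(t/t')(\uu-\x)$.
Convexity gives $\Delta_{t'\M}(\x)\ge(t/t')\Delta_{t\M}(\x)$.
\end{proof}

\section{Main Results: The Effect of Extrapolation}\label{sec:main}
\subsection{A Two-Sided Law for Quadratic Kernels}
We absorb a constant step-size into the kernel.
For pDCAe with step-size $1/L$, the matrix below is $\B=L\I$.
\begin{assumption}\label{as:quad}
We have $C=\R^d$, $\phi=\frac12\|\cdot\|_{\B}^2$ with $\B\succ0$, and $\lambda_k=1$.
For every $\x$, the functions $\hat f_{\x}$ and $\phi-\hat f_{\x}$ are convex.
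\end{assumption}
Given an integer $K\ge1$, $\rho\in[0,1]$, and $\Q\succeq0$, let
\begin{align}
\M=\M_K:=\Bigl(\frac1{K^2}+\frac{1-\rho}K\Bigr)\B+\frac1K\Q.\label{eq:M}
\end{align}
\begin{assumption}\label{as:gap}
For some $\sigma\in(0,1]$, the function $\Psi+\frac\sigma{16}\|\cdot\|_{\M}^2$ is convex, and
\[
\frac\sigma2\|\uu-\x\|_{\Q}^2\le G_{\x}(\uu)\le\frac12\|\uu-\x\|_{\Q}^2+\frac1{2K}\|\uu-\x\|_{\B}^2,\qquad\forall\x,\uu.
\]
\end{assumption}
Write $\vv_k:=\x^k-\x^{k-1}$ and $\delta_k:=\Psi(\x^0)-\Psi(\x^k)$.

\begin{lemma}
Suppose that Assumptions~\ref{as:quad} and~\ref{as:gap} hold. Then, for all $k$ and $\uu$,
\begin{align}
\Psi(\x^{k+1})+\frac\sigma2\|\vv_{k+1}\|_{\Q}^2+\frac12\|\vv_{k+1}\|_{\B}^2&\le\Psi(\x^k)+\frac{\beta_k^2}2\|\vv_k\|_{\B}^2,\label{eq:H1}\\
\Psi(\x^{k+1})+\frac12\|\uu-\x^{k+1}\|_{\B}^2&\le\Psi(\uu)+\frac K2\|\uu-\x^k\|_{\M}^2+\frac12\|\uu-\y^k\|_{\B}^2.\label{eq:H2}
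\end{align}
\end{lemma}
\begin{proof}
The proximal gradient inequality~\cite[Lemma 2.3]{BT} for $\hat f_{\x^k}+g=\Psi+G_{\x^k}$ reads
\[
(\Psi+G_{\x^k})(\x^{k+1})+\tfrac12\|\uu-\x^{k+1}\|_{\B}^2\le(\Psi+G_{\x^k})(\uu)+\tfrac12\|\uu-\y^k\|_{\B}^2.
\]
Take $\uu=\x^k$ for~\eqref{eq:H1}, and use $\Q+\B/K\preceq K\M$ for~\eqref{eq:H2}.
\end{proof}

\begin{theorem}[Two-sided law]\label{thm:law}
Suppose that Assumptions~\ref{as:quad} and~\ref{as:gap} hold, and let $\{\x^k\}_k$ be generated by~\eqref{alg}.
\begin{enumerate}
\item For every momentum sequence with $\beta_k^2\le\rho$, we have $\max_{k\le K}\delta_k\le\frac{16}\sigma\Delta_{\M}(\x^0)$.
\item For every $\rho$-admissible momentum sequence, we have $\delta_K\ge\frac\sigma{5000}\Delta_{\M}(\x^0)$.
\end{enumerate}
In particular, both bounds hold for MMBPGe.
The conclusions remain valid for any sequence satisfying~\eqref{eq:H1} and~\eqref{eq:H2} with $\B\succeq0$, provided that $\Psi+\frac\sigma{16}\|\cdot\|_{\M}^2$ is convex.
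\end{theorem}
\begin{proof}
Put $a:=\sigma/8$. Summing~\eqref{eq:H1} gives, for every $j\ge1$,
\begin{align}
\sigma\sum_{k=1}^j\|\vv_k\|_{\Q}^2+\sum_{k=1}^{j-1}(1-\beta_k^2)\|\vv_k\|_{\B}^2+\|\vv_j\|_{\B}^2\le2\delta_j.\label{eq:diss}
\end{align}

(i) Let $j\le K$ maximize $\delta_j$.
By~\eqref{eq:diss}, $\|\vv_k\|_{\B}^2\le2\delta_k\le2\delta_j$ for all $k\le K$. Hence
\[
\|\x^j-\x^0\|_{\M}^2\le K\sum_{k=1}^j\|\vv_k\|_{\M}^2
=\sum_{k=1}^j\Bigl(\frac1K\|\vv_k\|_{\B}^2+(1-\rho)\|\vv_k\|_{\B}^2+\|\vv_k\|_{\Q}^2\Bigr)\le\frac{4\delta_j}\sigma.
\]
Testing at $\uu=\x^j$ gives $\Delta_{\sigma\M/4}(\x^0)\ge\delta_j/2$.
By Lemma~\ref{lem:scale}, $\Delta_{\M}\ge(\sigma/4-a)\Delta_{\sigma\M/4}$, which proves (i).

(ii) For $k<K$, admissibility and~\eqref{eq:theta} give $1-\beta_k^2\ge\max\{1/K,1-\rho\}$.
Therefore~\eqref{eq:diss} implies
\begin{align}
V:=K\sum_{k=1}^K\|\vv_k\|_{\M}^2\le\frac{4\delta_K}\sigma.\label{eq:V}
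\end{align}
Split $\{0,\ldots,K-1\}$ into cycles, truncating the last one.
Call a cycle of length $N$ \emph{long} if $N=K$ or $2N(1-\rho)\ge1$.
In either case, $\B\preceq2NK\M$.
Every cycle but the last is long, since $1-\rho\ge1-b_N^2\ge1/(N+1)$.
If the last cycle is not long, it is shorter than its predecessor.
Thus the long cycles contain at least $K/2$ indices.

Fix a long cycle $I=\{j,\ldots,j+N-1\}$ and put $s:=N/K$ and $V_I:=K\sum_{k\in I}\|\vv_{k+1}\|_{\M}^2$.
Then $\|\x^k-\x^j\|_{\M}^2\le sV_I$ for $k\in I$.
We use the substitution of~\cite{BT}, with a correction for nonconvexity as in~\cite{GL}.
Let $\w_0:=\x^j$ and $\w_{i+1}:=\x^{j+i}+\theta_i\vv_{j+i+1}$.
For $k=j+i\in I$, the definition of $b_i$ gives $\w_i=\x^k+\theta_i(\y^k-\x^k)$.
For $\uu'\in\dom\Psi$, apply~\eqref{eq:H2} at $\x^k+(\uu'-\x^k)/\theta_i$, multiply by $\theta_i^2$, and use the convexity of $\Psi+\frac a2\|\cdot\|_{\M}^2$. We obtain
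\begin{align*}
&\theta_i^2\bigl(\Psi(\x^{k+1})-\Psi(\uu')\bigr)+\tfrac12\|\uu'-\w_{i+1}\|_{\B}^2\\
&\quad\le(\theta_i^2-\theta_i)\bigl(\Psi(\x^k)-\Psi(\uu')\bigr)+\tfrac12\|\uu'-\w_i\|_{\B}^2+\frac{K+a(\theta_i-1)}2\|\uu'-\x^k\|_{\M}^2.
\end{align*}
The last coefficient is at most $9K/16$.
We telescope and use $\theta_{N-1}\ge N/2$ to get
\[
\Psi(\x^{j+N})-\Psi(\uu')\le\frac2{N^2}\|\uu'-\x^j\|_{\B}^2+\frac{9K}{4N^2}\sum_{k\in I}\|\uu'-\x^k\|_{\M}^2
\le\frac{17}{2s}\|\uu'-\x^j\|_{\M}^2+\frac92V_I.
\]
Now fix $\uu\in\dom\Psi$ and take $\uu'=\x^j+s(\uu-\x^j)$.
Since $\Psi(\uu')\le(1-s)\Psi(\x^j)+s\Psi(\uu)+\frac s{16}\|\uu-\x^j\|_{\M}^2$, it follows that
\begin{align}
s\bigl(\Psi(\x^j)-\Psi(\uu)\bigr)\le\Psi(\x^j)-\Psi(\x^{j+N})+9s\|\uu-\x^j\|_{\M}^2+\tfrac92V_I.\label{eq:cycle}
\end{align}
Each cycle starts with zero momentum, so~\eqref{eq:H1} shows that $\Psi$ is no larger at its end than at its start.
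In particular, $\Psi(\x^j)\ge\Psi(\x^K)$.
We also have $\|\uu-\x^j\|_{\M}^2\le2\|\uu-\x^0\|_{\M}^2+2V$.
Summing~\eqref{eq:cycle} over the long cycles and dividing by $\sum s\ge1/2$ gives
\[
\Psi(\x^K)-\Psi(\uu)\le2\delta_K+18\|\uu-\x^0\|_{\M}^2+27V.
\]
By~\eqref{eq:V}, $\Delta_{36\M}(\x^0)\le111\delta_K/\sigma$.
Lemma~\ref{lem:scale} gives $\Delta_{\M}\le41\Delta_{36\M}$, and (ii) follows.
The proof used only~\eqref{eq:H1}, \eqref{eq:H2}, and the stated convexity, which gives the last assertion.
\end{proof}

We have not optimized the constants.
The first consequence is that exact MM is never outrun by more than a constant factor.

\begin{corollary}\label{cor:exact}
Suppose that Assumption~\ref{as:quad} holds, $\Psi$ is convex, and $\frac\sigma2\|\uu-\x\|_{\Q}^2\le G_{\x}(\uu)\le\frac12\|\uu-\x\|_{\Q}^2$ for all $\x,\uu$.
Then, for every $\x^0$, every $K$, and all $\beta_k\in[0,1]$,
\[
\max_{k\le K}\bigl(\Psi(\x^0)-\Psi(\x^k)\bigr)\lesssim\sigma^{-2}\bigl(\Psi(\x^0)-\Psi(\bar\x^K)\bigr).
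\]
If $\sigma=1$, the implied constant can be taken to be $4$.
\end{corollary}
\begin{proof}
Exact MM satisfies~\eqref{eq:H1} and~\eqref{eq:H2} with $\B=0$ and any momentum sequence.
Its decrease is therefore at least $\frac\sigma{5000}\Delta_{\Q/K}(\x^0)$.
Combine this with Theorem~\ref{thm:law}(i) for $\rho=1$ and $\M\succeq\Q/K$.
If $\sigma=1$, exact MM is the proximal point method, so $\Psi(\bar\x^K)\le\Psi(\uu)+\|\uu-\x^0\|_{\Q}^2/(2K)$ for all $\uu$~\cite{Guler}.
Take $\uu=(\x^0+\x^k)/2$ and use $\|\x^k-\x^0\|_{\Q}^2\le2K\delta_k$, which follows from~\eqref{eq:diss}.
\end{proof}

For example, let $\Psi(x)=x^2/(8K)$ and $G_x(u)=(u-x)^2/2$ on $\R$, with $\B=2$.
The last inequality of the proof gives $|x^k-x^0|\le|x^0|/2$, so $\Psi(x^k)\ge(x^0)^2/(32K)$ for $k\le K$.
Hence no momentum in $[0,1]$ gives pDCAe a worst-case rate $O(K^{-2})$ on convex problems.
On the other hand, the dependence on the kernel is accelerated even for nonconvex problems.

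\begin{corollary}\label{cor:nonconvex}
Suppose that Assumption~\ref{as:quad} holds with $\B=L\I$, that $\Psi+\frac\ell2\|\cdot\|^2$ is convex, and that $G_{\x}(\uu)\le\frac\ell2\|\uu-\x\|^2$, where $0<8\ell\le L$.
Use Nesterov's momentum, restarted every $K=\lfloor\sqrt{L/(8\ell)}\rfloor$ iterations.
Let $\mu:=L/K^2$, and let $\x^+$ minimize $\Psi+\frac\mu2\|\cdot-\x\|^2$, so that $\mu(\x-\x^+)\in\partial\Psi(\x^+)$.
Then the number of iterations before some cycle starts at a point with $\mu\|\x-\x^+\|\le\eps$ is
$\lesssim\sqrt{L\ell}\,(\Psi(\x^0)-\inf\Psi)/\eps^2$.
\end{corollary}
\begin{proof}
We have $8\ell\le\mu\le32\ell$, so Assumption~\ref{as:gap} holds with $\Q=0$ and $\sigma=\rho=1$.
Strong convexity gives $\Delta_{\mu\I}(\x)\ge\frac{\mu-\ell}2\|\x-\x^+\|^2$.
By Theorem~\ref{thm:law}(ii), each earlier cycle decreases $\Psi$ by $\gtrsim\eps^2/\ell$.
\end{proof}
This covers pDCAe whenever $\nabla q$ is $\ell$-Lipschitz with $8\ell\le L$.
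The factor $\sqrt{L\ell}$, in place of the factor $L$ of the proximal gradient method, is the one known for nested accelerated methods~\cite{CDHS}.

\subsection{General Kernels}
For a general kernel, we take $g\equiv0$ and expand the iteration in suitable coordinates $\z$.
Let $F(\z)$ be the objective in these coordinates.
Whenever these coordinates are used, we put $\vv_k:=\z^k-\z^{k-1}$ and $\p_k:=\nabla F(\z^k)$, and bars refer to exact MM.
Fix $R\ge1$, and let $U$ be the ball of radius $2/R$ around $\z^0$.

\begin{assumption}\label{as:normal}
There are symmetric matrices $\A(\z)$ and $\B(\z)$, with $\A_k:=\A(\z^k)$ and $\B_k:=\B(\z^k)$, such that the following hold.
\begin{enumerate}
\item On $U$, the derivatives of $F$ of orders one to four are bounded by $R$, the maps $\A$ and $\B$ are bounded by $R$ and $R$-Lipschitz, and
\[
\A\succeq0,\qquad\B\succeq\I/R,\qquad\nabla^2F\preceq\A\preceq\B+R\|\nabla F\|\I.
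\]
\item If $\|\z^k-\z^0\|$ and $\|\vv_k\|+\|\p_k\|$ are at most $1/R$, then, for every $\beta_k\in[0,1]$, we have $\y^k\in C$,
\begin{align}
\|\B_k(\vv_{k+1}-\beta_k\vv_k)+\beta_k\A_k\vv_k+\p_k\|\le R(\|\vv_k\|+\|\p_k\|)^2,\label{eq:normal}
\end{align}
and $D_\phi(\x^k,\y^k)=\beta_k^2(1+t)D_\phi(\x^{k-1},\x^k)$ for some $|t|\le R\|\vv_k\|$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:mstep}
There is a subspace $\cN$ such that $F$ and $\A$ are invariant under translations by $\cN$.
On $U$, we have $\A\cN=\{0\}$ and $\A\succeq\bPi/R$, where $\bPi$ is the orthogonal projection onto $\cN^\perp$.
If $\|\bar\z^k-\z^0\|$ and $\|\bar\p_k\|$ are at most $1/R$, then $\|\bar\vv_{k+1}+\A(\bar\z^k)^\dagger\bar\p_k\|\le R\|\bar\p_k\|^2$.
\end{assumption}

These assumptions record Taylor expansions.
Suppose that $f$, $\phi$, and $(\x,\uu)\mapsto\hat f_{\x}(\uu)$ are smooth, $\nabla^2\phi\succ0$, and $0\prec\nabla^2\hat f_{\x}\preceq L(\x)\nabla^2\phi$, where $L$ is locally Lipschitz and $\lambda_k=1/L(\x^k)$.
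Then they hold with $\z=\x$, $\cN=\{0\}$, $\A=\nabla^2\hat f_{\x}(\x)$, and $\B=L\nabla^2\phi$, uniformly for $\x^0$ in a compact subset of $C$.
The subspace $\cN$ accounts for the scaling symmetry of NMF.

We consider initial points that satisfy
\begin{align}
F(\z^0)-\inf_UF\le\eps^2\label{eq:eps}
\end{align}
for a small $\eps>0$.
This does not require convexity, a growth condition, or an isolated minimizer.

\begin{lemma}\label{lem:near}
Suppose that Assumption~\ref{as:normal}(i) holds and $\eps\le R^{-2}$.
If $\|\z-\z^0\|\le1/R$ and $F(\z)-\inf_UF\le2\eps^2$, then $\|\nabla F(\z)\|=O(\eps)$ and $\nabla^2F(\z)\succeq-O(\eps)\I$, with constants depending only on $R$.
\end{lemma}
\begin{proof}
For a unit vector $\bxi$, Taylor's formula gives
\begin{align*}
-2\eps^2&\le F(\z+\eps\bxi)-F(\z)=\eps\langle\nabla F(\z),\bxi\rangle+O(\eps^2),\\
-4\eps^2&\le F(\z+\sqrt\eps\bxi)+F(\z-\sqrt\eps\bxi)-2F(\z)=\eps\langle\bxi,\nabla^2F(\z)\bxi\rangle+O(\eps^2).\qedhere
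\end{align*}
\end{proof}

\begin{theorem}[Two-sided law for general kernels]\label{thm:local}
For all $K$, $\rho$, and $R$, there is $\eps_0>0$ with the following property.
Suppose that Assumption~\ref{as:normal} and~\eqref{eq:eps} hold with $\eps\le\eps_0$.
Let $\bS:=\nabla^2F(\z^0)$, and define $\M_K$ by~\eqref{eq:M} with $\B=\B_0$ and $\Q=\A_0-\bS$.
Then $\bS+\M_K\succ0$, and MMBPGe satisfies
\[
F(\z^0)-F(\z^K)\asymp\langle\p_0,(\bS+\M_K)^{-1}\p_0\rangle.
\]
The upper bound holds for every momentum sequence with $\beta_k^2\le\rho$.
\end{theorem}
\begin{proof}
Constants in $O(\cdot)$ depend on $K$ and $R$.
By Lemma~\ref{lem:near}, $\|\p_0\|=O(\eps)$, and $\bS\succeq-\M_K/8$ for small $\eps_0$.
Induction on~\eqref{eq:normal} gives $\|\vv_k\|+\|\p_k\|=O(\|\p_0\|)$ for $k\le K$.
For small $\eps_0$, the test~\eqref{eq:restart} therefore has the same outcome as $b_i^2>\rho$ for each of the finitely many $i\le K$ with $b_i^2\ne\rho$.
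Thus $\beta_0,\ldots,\beta_{K-1}$ is $\rho$-admissible.

Let $\B':=\B_0+R\|\p_0\|\I$.
Apply~\eqref{alg}, from the origin and with the same momentum, to the model
\[
\tilde F(\bxi):=\langle\p_0,\bxi\rangle+\tfrac12\langle\bxi,\bS\bxi\rangle,
\]
with gap $\frac12\|\cdot-\bxi\|_{\Q}^2$, kernel $\frac12\|\cdot\|_{\B'}^2$, and unit step-size.
Assumptions~\ref{as:quad} and~\ref{as:gap} hold with $\sigma=1$, because $0\preceq\bS+\Q=\A_0\preceq\B'$.
The model iterates $\bxi^k$ and their increments $\tilde\vv_k$ satisfy
\[
\B'(\tilde\vv_{k+1}-\beta_k\tilde\vv_k)+\beta_k\A_0\tilde\vv_k+\p_0+\bS\bxi^k=0.
\]
By~\eqref{eq:normal}, $\z^k-\z^0$ satisfies the same recursion up to $O(\|\p_0\|^2)$.
Hence $\z^K-\z^0=\bxi^K+O(\|\p_0\|^2)$ and $F(\z^K)-F(\z^0)=\tilde F(\bxi^K)+O(\|\p_0\|^3)$.
The proximal decrease of the model at the origin is $\frac12\langle\p_0,(\bS+\M_K)^{-1}\p_0\rangle+O(\|\p_0\|^3)$, and its main term is $\gtrsim\|\p_0\|^2/R$.
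Theorem~\ref{thm:law} gives the claim once $\eps_0$ is small enough to absorb the cubic terms.
\end{proof}

We now convert the law into iteration counts.
A local minimizer $\z^*$ is \emph{nondegenerate} if $\bS:=\nabla^2F(\z^*)\ne0$ and $\ker\bS$ is the tangent space of a smooth manifold of local minimizers through $\z^*$.
The \emph{relaxation time} of an algorithm at $\z^*$ is
\[
T:=\inf_{K\ge1}\frac K{\eta_K},\qquad
\eta_K:=\liminf_{\substack{\z^0\to\z^*\\F(\z^0)>F(\z^*)}}\frac{F(\z^0)-F(\z^K)}{F(\z^0)-F(\z^*)}.
\]
Halving the error from every nearby initial point takes at least $T/2$ iterations.
Conversely, repeating a run of suitable length from its last point reduces the error by any fixed factor in a multiple of $T$ iterations.
Let $T_\rho$, $T_0$, and $\TMM$ be the relaxation times of MMBPGe, MMBPG, and exact MM.
With $\A$ and $\B$ evaluated at $\z^*$, let $\kappa$ be the least number such that
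$\min_{\bm\nu\in\cN}\|\bxi+\bm\nu\|_{\B}^2\le\kappa\|\bxi\|_{\A}^2$ for all $\bxi$.
It is the condition number of one MM subproblem relative to the kernel.

\begin{corollary}[Relaxation time]\label{cor:time}
Let $\z^*$ be nondegenerate, and suppose that Assumptions~\ref{as:normal} and~\ref{as:mstep} hold with the same $R$, $\A$, $\B$, and $\cN$ for all $\z^0$ near $\z^*$. Then
\begin{align}
\sqrt{T_0}+(1-\rho)T_0+\TMM\ \lesssim\ T_\rho\ \lesssim\ \sqrt{\kappa\TMM}+(1-\rho)\kappa\TMM+\TMM.\label{eq:time}
\end{align}
The lower bound holds for every rule that chooses $\beta_k^2\le\rho$.
If $\bS\succ0$, then
\[
T_\rho\asymp\sqrt{T_0}+(1-\rho)T_0+\TMM.
\]
\end{corollary}
\begin{proof}
All matrices are evaluated at $\z^*$, where $\bS,\Q\preceq\A\preceq\B$. For $\M\succeq0$, let
\[
\chi(\M):=\max_{\|\bxi\|_{\bS}=1}\ \min_{\bm\nu\in\ker\bS}\|\bxi+\bm\nu\|_{\M}^2.
\]
This function is monotone and positively homogeneous, and $\chi(\A)=1+\chi(\Q)$.
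After increasing $R$, condition~\eqref{eq:eps} holds with $\eps\to0$ as $\z^0\to\z^*$.
Let $\bxi$ be the displacement of $\z^0$ from the nearest point of the manifold of minimizers.
Then $\p_0=\bS\bxi+o(\|\bxi\|)$ and $F(\z^0)-F(\z^*)=\frac12\|\bxi\|_{\bS}^2+o(\|\bxi\|^2)$.
The limiting directions of $\bxi$ are exactly those in $(\ker\bS)^\perp$.
Theorem~\ref{thm:local} and simultaneous diagonalization of $\bS$ and $\M_K$ give
\begin{align}
\eta_K\asymp\min_{\|\bxi\|_{\bS}=1}\langle\bS\bxi,(\bS+\M_K)^{-1}\bS\bxi\rangle=\frac1{1+\chi(\M_K)},\qquad
T_\rho\asymp\inf_K\bigl(K+K\chi(\M_K)\bigr).\label{eq:chi}
\end{align}
For $\rho=0$, we have $\B\preceq K\M_K\preceq3\B$, so $T_0\asymp\chi(\B)$.

The linearization of exact MM is $\I-\A^\dagger\bS$, as in~\cite{DLR}.
The eigenvalues of $\A^\dagger\bS$ lie in $[0,1]$, and the least nonzero one is $1/\chi(\A)$.
For exact MM, we thus have $\eta_K=1-(1-1/\chi(\A))^{2K}$ and $\TMM\asymp\chi(\A)$.

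Monotonicity gives $K\chi(\M_K)\ge\max\{(1/K+1-\rho)\chi(\B),\chi(\Q)\}$.
Minimizing over $K$ in~\eqref{eq:chi} proves the lower bound, and this uses only the upper bound of Theorem~\ref{thm:local}.
If $\bS\succ0$, then $\chi$ is subadditive, so this estimate of $K\chi(\M_K)$ is exact within a factor of two.
In general, $\cN\subset\ker\bS\cap\ker\Q$ implies $K\chi(\M_K)\le\bigl((1/K+1-\rho)\kappa+1\bigr)\chi(\A)$, which proves the upper bound.
\end{proof}

In particular, $T_\rho\asymp\TMM$ whenever $\kappa\le\TMM$ and $(1-\rho)\kappa\le1$.
For $\rho\le1/2$, extrapolation gains at most an absolute constant factor over MMBPG.

\subsection{Tracking of Exact Majorization-Minimization}
The agreement with exact MM goes beyond orders of magnitude.
For $\beta_k=1$, the recursion~\eqref{eq:normal} is approximately $\vv_{k+1}=\vv_k-\B_k^{-1}(\A_k\vv_k+\p_k)$.
This is one warm-started step of an iterative solver for $\A_k\vv=-\p_k$, whose solution is the exact MM step.
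We show that the errors of this solver do not accumulate. Let
\[
\Lambda_K:=1+\sum_{k<K}(1-\beta_k)^2.
\]
By~\eqref{eq:theta}, each cycle contributes at most $16$ to this sum.
Thus $\Lambda_K\le17$ for Nesterov's momentum without restarts.

\begin{theorem}[Tracking for convex problems]\label{thm:track-convex}
Suppose that Assumption~\ref{as:quad} holds, $f$ is convex, $G_{\x}(\uu)=\frac12\|\uu-\x\|_{\Q}^2$, and $\B\preceq\kappa\Q$.
Let $\delta:=\Psi(\x^0)-\inf\Psi$. Then, for all $\beta_k\in[0,1]$ and all $K$,
\[
\|\x^K-\bar\x^K\|_{\Q}\le6\kappa\sqrt{\Lambda_K\delta}.
\]
\end{theorem}
\begin{proof}
Put $\J:=\B-\Q$, $\e_k:=\x^k-\bar\x^k$, $\vv_k=\x^k-\x^{k-1}$, and $\bm d_k:=\vv_{k+1}-\beta_k\vv_k$.
Both $f$ and $\frac12\langle\cdot,\J\cdot\rangle-f$ are convex, so $0\preceq\J\preceq\kappa\Q$ and $\kappa\ge1$.
The optimality condition of~\eqref{alg} is $-\nabla f(\y^k)-\Q\vv_{k+1}-\J\bm d_k\in\partial g(\x^{k+1})$.
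Together with the descent lemma, it gives
\[
\Psi(\x^{k+1})-\Psi(\bar\x^{k+1})\le-\langle\Q\vv_{k+1}+\J\bm d_k,\e_{k+1}\rangle+\tfrac12\|\bm d_k\|_{\J}^2.
\]
Exact MM satisfies $\Psi(\bar\x^{k+1})-\Psi(\x^{k+1})\le\langle\Q(\bar\x^{k+1}-\bar\x^k),\e_{k+1}\rangle$.
We add the two inequalities and sum by parts over $k<j\le K$:
\begin{align*}
\tfrac12\|\e_j\|_{\Q}^2+\tfrac12\sum_{k<j}\|\e_{k+1}-\e_k\|_{\Q}^2
&\le-\langle\J\vv_j,\e_j\rangle+\tfrac12\sum_{k<j}\|\bm d_k\|_{\J}^2\\
&\quad+\sum_{k<j}\langle\J\vv_k,\beta_k(\e_{k+1}-\e_k)-(1-\beta_k)\e_k\rangle.
\end{align*}
By~\eqref{eq:diss}, $\sum_k\|\vv_k\|_{\Q}^2\le2\delta$.
Let $E:=\max_{k\le K}\|\e_k\|_{\Q}$.
The Cauchy--Schwarz and Young inequalities give
$\frac12E^2\le2\kappa\sqrt{\Lambda_K\delta}\,E+4\kappa\delta+\kappa^2\delta$, which implies the claim.
\end{proof}

Without restarts, this bound is uniform in time and does not involve the conditioning of $\Psi$.
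In contrast, exact MM may travel a distance of order $\sqrt{K\delta}$ in $K$ iterations.
We next treat nonconvex problems and general kernels.

\begin{theorem}[Tracking for nonconvex problems]\label{thm:track}
For all $R$ and $\tau>0$, there are $c,\eps_0>0$ with the following property.
Suppose that Assumptions~\ref{as:normal} and~\ref{as:mstep} and~\eqref{eq:eps} hold with $\eps\le\eps_0$, and let $K\le\tau/\eps$.
Then, for all $\beta_k\in[0,1]$,
\begin{align}
\max_{k\le K}\|\bPi(\z^k-\bar\z^k)\|\le c\eps\sqrt{\Lambda_K},\qquad
\frac1K\sum_{k<K}|F(\z^k)-F(\bar\z^k)|\le c\eps^2\sqrt{\frac{\Lambda_K}K}.\label{eq:track}
\end{align}
For MMBPGe, $\Lambda_K\le c\,(1+(1-\rho)K)$.
\end{theorem}
\begin{proof}
Constants in $O(\cdot)$ depend only on $R$ and $\tau$, and we normalize $\inf_UF=0$.
Put $\omega_k:=\|\vv_k\|+\|\vv_{k+1}\|$, $\J_k:=\B_k-\A_k$, and $V_k:=\sum_{j\le k}\|\vv_j\|^2$.

\emph{Step 1: energy bounds.}
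As long as $\z^k-\z^0$, $\vv_k$, and $\p_k$ are small, \eqref{eq:normal} gives $\|\p_k\|=O(\omega_k)$ and
\begin{align}
\p_k=-\B_k\vv_{k+1}+\beta_k\J_k\vv_k+O(\omega_k^2).\label{eq:p}
\end{align}
Since $\J_k\succeq-O(\omega_k)\I$, we have
$2\beta_k\langle\J_k\vv_k,\vv_{k+1}\rangle\le\langle\J_k\vv_k,\vv_k\rangle+\langle\J_k\vv_{k+1},\vv_{k+1}\rangle+O(\omega_k^3)$.
Insert these two facts into
\[
F(\z^{k+1})\le F(\z^k)+\langle\p_k,\vv_{k+1}\rangle+\tfrac12\|\vv_{k+1}\|_{\A_k}^2+O(\omega_k^3).
\]
For $\mathcal E_k:=F(\z^k)+\frac12\|\vv_k\|_{\B_k}^2$, we obtain $\mathcal E_{k+1}\le\mathcal E_k-\frac12\|\vv_k\|_{\A_k}^2+O(\omega_k^3)$. Therefore
\begin{align}
\mathcal E_k+\frac1{2R}\sum_{j<k}\|\bPi\vv_j\|^2\le\eps^2+O(V_k^{3/2}).\label{eq:energy}
\end{align}
To control the directions in $\cN$, let $\bm m_k:=(\I-\bPi)\B_k\vv_k$.
The vectors $\p_k$ and $\A_k\vv_k$ lie in $\cN^\perp$, so~\eqref{eq:p} gives $\bm m_{k+1}=\beta_k\bm m_k+O(\omega_k^2)$.
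Hence $\|\bm m_k\|=O(V_k)$.
From $\|\vv_k\|_{\B_k}^2=\langle\bPi\vv_k,\B_k\vv_k\rangle+\langle\vv_k,\bm m_k\rangle$, we get $\|\vv_k\|=O(\|\bPi\vv_k\|+V_k)$.
With~\eqref{eq:energy}, this yields a constant $c_0$ such that
\begin{align}
V_k\le c_0(\eps^2+V_k^{3/2}+kV_k^2).\label{eq:boot}
\end{align}

We claim that $V_k\le2c_0\eps^2$ and $F(\z^k)\le2\eps^2$ for $k\le K$.
Suppose that this holds up to some $k<K$.
Then $\|\z^k-\z^0\|\le\sqrt{kV_k}=O(\sqrt\eps)$, and $\|\p_k\|=O(\eps)$ by Lemma~\ref{lem:near}.
Thus~\eqref{eq:normal} applies and gives $V_{k+1}=O(\eps^2)$.
Now~\eqref{eq:energy} and~\eqref{eq:boot} give $F(\z^{k+1})\le\eps^2+O(\eps^3)$ and $V_{k+1}\le c_0\eps^2+O(\eps^3)$.
This proves the claim for small $\eps_0$.

For exact MM, Assumption~\ref{as:mstep} gives $F(\bar\z^{k+1})\le F(\bar\z^k)-\|\bar\p_k\|^2/(2R)+O(\|\bar\p_k\|^3)$.
A similar induction shows that $F(\bar\z^k)\le\eps^2$, $\sum_{k<K}\|\bar\p_k\|^2=O(\eps^2)$, and $\|\bar\z^k-\z^0\|=O(\sqrt\eps)$.
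With $d_k:=\omega_k+\|\bar\p_k\|$, we conclude that
\begin{align}
\sum_{k<K}d_k^2=O(\eps^2),\qquad\sum_{k<K}(d_k+\eps)=O(1).\label{eq:sums}
\end{align}

\emph{Step 2: comparison.}
Let $\e_k:=\bPi(\z^k-\bar\z^k)$, so that $\|\e_k\|^2=O(\eps)$.
The point $\bar\z^k+\e_k$ differs from $\z^k$ by an element of $\cN$.
Lemma~\ref{lem:near} therefore applies at both ends of the segment $[\bar\z^k,\bar\z^k+\e_k]$.
On this segment, $\nabla^2F$ differs from its linear interpolant by $O(\|\e_k\|^2)$, so $\nabla^2F\succeq-O(\eps)\I$ throughout. It follows that
\begin{align}
\langle\p_k-\bar\p_k,\e_k\rangle\ge-O(\eps)\|\e_k\|^2,\qquad
|F(\z^k)-F(\bar\z^k)|=O(d_k\|\e_k\|+\eps\|\e_k\|^2).\label{eq:mono}
\end{align}
We cancel the inertial term by a corrector.
Let $\w_k:=\A_k^\dagger\J_k\vv_k$ and $\bm a_k:=\e_k+\w_k\in\cN^\perp$.
The map $\A^\dagger$ is Lipschitz, so multiplying~\eqref{eq:p} by $\A_k^\dagger$ gives
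\[
\bPi\vv_{k+1}+\w_{k+1}-\w_k=-\A_k^\dagger\p_k-(1-\beta_k)\w_k+O(d_k^2).
\]
Also, $\bar\vv_{k+1}=-\A_k^\dagger\bar\p_k+O(d_k\|\e_k\|+d_k^2)$. Hence
\[
\bm a_{k+1}-\bm a_k=-\A_k^\dagger(\p_k-\bar\p_k)+O\bigl((1-\beta_k)d_k+d_k\|\e_k\|+d_k^2\bigr).
\]
Let $E_k:=\|\bm a_k\|_{\A_k}^2$, which is $O(\eps)$ and comparable to $\|\bm a_k\|^2$.
We expand the square and use~\eqref{eq:mono}, $\|\w_k\|+\|\p_k-\bar\p_k\|=O(d_k)$, and $\|\A_{k+1}-\A_k\|=O(d_k)$. This gives
\[
E_{k+1}\le\bigl(1+O(d_k+\eps)\bigr)E_k+O\bigl(d_k^2+(1-\beta_k)d_k\sqrt{E_k}\bigr),\qquad E_0=0.
\]
By~\eqref{eq:sums} and the discrete Gronwall inequality, $E:=\max_{k\le K}E_k$ satisfies $E=O(\eps^2+\eps\sqrt{\Lambda_KE})$.
Thus $E=O(\eps^2\Lambda_K)$.
Since $\|\w_k\|=O(\eps)$, the first bound in~\eqref{eq:track} follows.
By~\eqref{eq:sums} and~\eqref{eq:mono}, the average in the second bound is $O(\eps^2\sqrt{\Lambda_K/K}+\eps^3\Lambda_K)$.
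The last term is absorbed because $\eps\le\tau/K$ and $\Lambda_K\le2K$.

\emph{Step 3: restarts.}
By Step 1 and Assumption~\ref{as:normal}(ii), MMBPGe ends a cycle of length $N$ only if $b_N^2\ge\rho-O(\eps)$.
By~\eqref{eq:theta}, this forces $1/(2N)\le1-\rho+O(\eps)$.
There are therefore $O(1+(1-\rho)K)$ cycles, and each contributes at most $16$ to $\Lambda_K$.
\end{proof}

\section{The Effect of Extrapolation for KL-NMF}\label{sec:nmf}
\subsection{The Majorization Gap of KL-NMF}
For positive $\Z=(\W,\HH)$, let $\alpha_{ilj}:=W_{il}H_{lj}/(\W\HH)_{ij}$.
The auxiliary function of~\cite{LeeSeung,TTI} is obtained from Jensen's inequality with these weights, and its gap is
\[
G_{\Z}(\Z')=\sum_{i,l,j}X_{ij}\alpha_{ilj}\log\frac{\alpha_{ilj}}{\alpha'_{ilj}}.
\]
The kernel of~\cite{TTI} is the sum of $-\log x+x^2/2$ over the entries $x$ of $\Z$.
Both $L_k\phi-\hat f_{\Z^k}$ and $L_k\phi+\hat f_{\Z^k}$ are convex~\cite[Theorem 4.1]{TTI} for $L_k:=L(\Z^k)$, where
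\[
L(\Z):=\max\Bigl\{\max_{i,l}\sum_j\alpha_{ilj}X_{ij},\ \max_{l,j}\sum_i\alpha_{ilj}X_{ij},\ m,\ n\Bigr\}.
\]
In the parameter range analyzed in~\cite{TTI}, the gap limits the speed of every run.

\begin{proposition}
Let $g$ be convex and finite.
Suppose that $\lambda_kL_k\le1$ and $\rho(\lambda_k^{-1}+L_k)\le\mu\le\lambda_k^{-1}$ for some $\mu$ and all $k$.
From every positive initial point, MMBPGe for~\eqref{prob:klnmf} satisfies
\[
\sum_{i,l,j}X_{ij}\Bigl(\sqrt{\alpha^K_{ilj}}-\sqrt{\alpha^0_{ilj}}\Bigr)^2\le K\bigl(\Psi(\Z^0)-\Psi(\Z^K)\bigr).
\]
\end{proposition}
\begin{proof}
The three-point inequality for~\eqref{alg}, the convexity of $L_k\phi\pm\hat f_{\Z^k}$, and the restart rule give
\[
\Psi(\Z^{k+1})+G_{\Z^k}(\Z^{k+1})+\lambda_k^{-1}D_\phi(\Z^k,\Z^{k+1})\le\Psi(\Z^k)+\rho(\lambda_k^{-1}+L_k)D_\phi(\Z^{k-1},\Z^k).
\]
Hence $\sum_{k<K}G_{\Z^k}(\Z^{k+1})\le\Psi(\Z^0)-\Psi(\Z^K)$.
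The KL divergence of two probability vectors is at least the squared distance between their square roots.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Verification of the Assumptions}
From now on, $g\equiv0$, $\lambda_k=1/L_k$, and $\rho\in[0,1]$ is arbitrary.
Exact MM is then the EM algorithm of~\cite{Hofmann}:
\begin{align}
W^+_{il}H^+_{lj}=\frac{\bigl(\sum_{j'}\alpha_{ilj'}X_{ij'}\bigr)\bigl(\sum_{i'}\alpha_{i'lj}X_{i'j}\bigr)}{\sum_{i',j'}\alpha_{i'lj'}X_{i'j'}}.\label{eq:EM}
\end{align}
We use the entrywise logarithm $\z=\log\Z$.
As usual for exponential families~\cite{KKS}, $F=h-q$ up to a constant, where
\[
h(\z):=\sum_{i,j}(\W\HH)_{ij},\qquad q(\z):=\sum_{i,j}X_{ij}\log(\W\HH)_{ij}
\]
are convex in $\z$, and the auxiliary function linearizes $q$.
Write a direction as $\bxi=((\xi_{il}),(\xi'_{lj}))$.
Let $\cN$ consist of the rescalings $\xi_{il}=t_l$, $\xi'_{lj}=-t_l$ with $\bm t\in\R^r$.
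We fix the free scaling in~\eqref{eq:EM} by taking the step in $\cN^\perp$.

\begin{lemma}\label{lem:verify}
Suppose that the entries of $\X$ and of $\Z^0>0$ are at most $R_0$.
Then Assumption~\ref{as:normal} holds for every $R$ that is sufficiently large in terms of $m,n,r,R_0$, with
\[
\A=\nabla^2h,\qquad\B=L(\Z)\diag(1+e^{2\z}).
\]
If the entries of $\Z^0$ are also at least $1/R_0$, the same is true of Assumption~\ref{as:mstep}.
\end{lemma}
\begin{proof}
The derivatives of $h$ are bounded because the factors are bounded.
Those of $q$ are polynomials in $X_{ij}$ and $\alpha_{ilj}\in[0,1]$.
Since $L=\max\{\|\nabla q\|_\infty,m,n\}$, this gives the boundedness and Lipschitz conditions.
Clearly $\B\succeq\I$, $\A\succeq0$, and $\A-\nabla^2F=\nabla^2q\succeq0$.
With $\bG:=\diag(\nabla h)$, we have
\begin{align}
\|\bxi\|_{\A}^2=\sum_{i,l,j}W_{il}H_{lj}(\xi_{il}+\xi'_{lj})^2=\|\bxi\|_{\bG}^2+2\sum_{i,l,j}W_{il}\xi_{il}H_{lj}\xi'_{lj}.\label{eq:A}
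\end{align}
The last term is at most $n\sum_{i,l}W_{il}^2\xi_{il}^2+m\sum_{l,j}H_{lj}^2(\xi'_{lj})^2$.
Moreover, $\nabla h=\nabla q+\nabla F$ gives $\bG\preceq(L+\|\nabla F\|)\I$.
Hence $\A\preceq\B+\|\nabla F\|\I$.

For part (ii), all operations are entrywise.
For small $\vv_k$, the extrapolated point $\y$ is positive, and
$\w:=\log\y-\z^k=\log(1+\beta_k(1-e^{-\vv_k}))=\beta_k\vv_k+O(\|\vv_k\|^2)$.
Put $\bm d:=\vv_{k+1}-\w$.
The optimality condition of~\eqref{alg}, multiplied by $\y$, reads
\[
L_k\bigl(\y^2(e^{\bm d}-1)+1-e^{-\bm d}\bigr)=\nabla q(\z^k)-\nabla h(\z^k+\w)=-\p_k-\beta_k\A_k\vv_k+O(\|\vv_k\|^2).
\]
Each entry of the left-hand side is increasing in $d$ and vanishes at $0$.
There it has derivative $L_k(1+y^2)\ge1$, and its second derivative is bounded nearby.
Inverting it gives~\eqref{eq:normal}.
The second derivative $1+x^{-2}$ of the kernel changes by a factor $1+O(\|\vv_k\|)$ between $\Z^{k-1}$ and $\y$, which gives the statement on $D_\phi$.

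If the entries are bounded below, \eqref{eq:A} shows that $\ker\A=\cN$ and that $\A$ is uniformly positive definite on $\cN^\perp$.
Both $h$ and $q$ are invariant under $\cN$.
By convexity, the exact step is characterized by $\nabla h(\z+\bar\vv)-\nabla h(\z)=-\nabla F(\z)$.
The inverse function theorem on $\cN^\perp$ gives the required expansion.
\end{proof}

\subsection{Comparison with EM and the Multiplicative Updates}
Let $\TMU$ be the relaxation time of the alternating updates of~\cite{LeeSeung}.
Let $T'_\rho$ be that of MMBPGe modified so that the weights $\alpha_{ilj}$ in the auxiliary function are computed at $\y^k$.
This modification has the same cost per iteration.
It is the extrapolated Bregman gradient method of~\cite{Zhang} with the restart rule~\eqref{eq:restart}.

\begin{theorem}[MMBPGe for KL-NMF]\label{thm:nmf}
Consider~\eqref{prob:klnmf} with $g\equiv0$, $\lambda_k=1/L_k$, and $\rho\in[0,1]$.
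\begin{enumerate}
\item For each $K$, the two-sided law of Theorem~\ref{thm:local} holds at all positive initial points sufficiently near any local minimizer of finite value, including minimizers with zero entries.
\item Under~\eqref{eq:eps}, MMBPGe tracks EM in the sense of Theorem~\ref{thm:track}.
The constants depend only on the dimensions, $\tau$, $R$, an upper bound on $\X$, and positive upper and lower bounds on $\Z^0$.
\item At every positive nondegenerate local minimizer, \eqref{eq:time} holds, and
\[
\TMU\asymp\TMM\lesssim T_\rho,\qquad T'_\rho\asymp\sqrt{T_0}+(1-\rho)T_0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For large $R$ and $\Z^0$ near a local minimizer $\Z^*$, the image of $U$ under the exponential lies in a neighborhood on which $f\ge f(\Z^*)$.
Thus~\eqref{eq:eps} holds with $\eps\to0$ as $\Z^0\to\Z^*$.
Statements (i) and (ii), and the bounds~\eqref{eq:time}, now follow from Lemma~\ref{lem:verify} and Section~\ref{sec:main}.

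For the other two algorithms, we linearize as in the proof of Theorem~\ref{thm:local}, with the matrices evaluated at $\z^*$.
The model $\tilde F$ is then convex, and the error in the decrease is $o(\|\p_0\|^2)$.
The modified algorithm uses $\nabla f(\y^k)$, so its model has $\Q=0$.
Formula~\eqref{eq:chi} gives $T'_\rho\asymp\inf_K\{K+(1/K+1-\rho)\chi(\B)\}$, as claimed.

On each of its two blocks, MU adds the entrywise quantity $\log(\nabla q/\nabla h)=\log(1-\nabla F/\nabla h)$ to $\z$.
Its model is therefore block gradient descent on $\tilde F$ in the metric $\bG$.
By~\eqref{eq:A}, the diagonal blocks satisfy $\bS_{bb}\preceq\A_{bb}=\bG_{bb}$ for $b=1,2$.
One sweep $\bxi\mapsto\bxi+\vv$, with $\vv=(\vv^{(1)},\vv^{(2)})$, thus satisfies
\[
\tilde F(\bxi+\vv)+\tfrac12\|\vv\|_{\bG}^2\le\tilde F(\bxi),\qquad
\nabla\tilde F(\bxi)=-\bG\vv-(0,\bS_{21}\vv^{(1)}).
\]
The Cauchy--Schwarz inequality for $\bS\succeq0$ gives $\|\nabla\tilde F(\bxi)\|_{\bG^{-1}}\le2\|\vv\|_{\bG}$.
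By convexity, for every $\uu$,
\[
\tilde F(\uu)\ge\tilde F(\bxi)-2\|\vv\|_{\bG}\|\uu-\bxi\|_{\bG}\ge\tilde F(\bxi+\vv)-2\|\uu-\bxi\|_{\bG}^2.
\]
Hence~\eqref{eq:H1} and~\eqref{eq:H2} hold with $\B=0$, $\Q=4\bG$, and $\sigma=1/4$.
Theorem~\ref{thm:law} and the computation in~\eqref{eq:chi} give $\TMU\asymp1+\chi(\bG)$.

Finally, \eqref{eq:A} gives $\A\preceq2\bG$.
Adding an element of $\cN$ to $\bxi$, we can make $\sum_iW_{il}\xi_{il}=0$ for all $l$, and then $\|\bxi\|_{\bG}=\|\bxi\|_{\A}$.
Thus $\chi(\bG)\le\chi(\A)\le2\chi(\bG)$, which proves $\TMU\asymp\TMM$.
\end{proof}

Every exact factorization $\X=\W^*\HH^*$ with positive factors of rank $r$ is nondegenerate.
Indeed, the Hessian of $f$ is the form $\sum_{i,j}(\dot\W\HH^*+\W^*\dot\HH)_{ij}^2/X_{ij}$.
Its kernel consists of the pairs $(\W^*\bm E,-\bm E\HH^*)$ with $\bm E\in\R^{r\times r}$, which form the tangent space of $\{(\W^*\bm P,\bm P^{-1}\HH^*)\}$.

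\begin{remark}\label{rem:example}
Let $\W_t:=\left(\begin{smallmatrix}1+t&1-t\\1-t&1+t\end{smallmatrix}\right)$ and $\X=\W_s^2$ with $0<s\le1/2$.
Up to rescaling, \eqref{eq:EM} maps $(\W_t,\W_t)$ to $(\W_{t^+},\W_{t^+})$, where
\[
t^+=t\,\frac{1+s^2}{1+t^2}.
\]
The derivative of this map at $t=s$ is $(1-s^2)/(1+s^2)$, so $\TMM\ge1/(4s^2)$.
By Lemma~\ref{lem:verify}, $\kappa$ stays bounded as $s\to0$.
For $\rho=1$, Theorem~\ref{thm:nmf} therefore gives $T_1\asymp\TMU$ but $T'_1\asymp\sqrt{\TMU}$.
The point at which the majorant is built changes the speed by an unbounded factor.

The example also shows that the horizon in Theorem~\ref{thm:track} covers substantial progress.
From $t=s/2$, condition~\eqref{eq:eps} holds with $\eps\asymp s^2$.
In about $1/\eps$ iterations, EM moves a distance of order $\sqrt\eps$ and removes a constant fraction of the loss.
Throughout this time, MMBPGe with $\rho=1$ stays within $O(\eps)$ of it, up to rescaling.
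\end{remark}

\begin{remark}
For $(m,n,r)=(200,200,30)$ and scaled initial points, the average relative errors reported in~\cite{TTI} after 3000 iterations are $5.07\times10^{-2}$ for MMBPG, $1.26\times10^{-3}$ for MMBPGe, and $1.43\times10^{-3}$ for MU.
This is consistent with Theorem~\ref{thm:nmf}: extrapolation closes the gap to MU.
From unscaled initial points, MMBPGe reached a clearly smaller error than MU there.
Our local results do not compare runs whose first iterations lead to different regions.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have characterized the progress of MMBPGe and pDCAe on individual instances, up to constants, by a single proximal step.
The extrapolation accelerates the dependence on the kernel and leaves the dependence on the majorization gap unchanged.
When exact MM is slow and the momentum is close to one, the method reproduces exact MM with one gradient step per iteration.
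It is therefore most useful when the majorant is expensive to minimize, as can happen with a regularizer.
For unregularized KL-NMF, where the exact step has a closed form, it is better to build the majorant at the extrapolated point, at least near a positive nondegenerate minimizer.
For nonquadratic kernels, our two-sided law and tracking theorem assume a smooth objective and a nearly optimal local value.
We do not prove global versions of them, and the lower bounds do not cover momentum above one or step-sizes beyond the smooth adaptable range.

\begin{thebibliography}{99}\small
\bibitem{AABR} Alvarez, F., Attouch, H., Bolte, J., Redont, P.: A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl. \textbf{81} (2002)
\bibitem{BT} Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. \textbf{2} (2009)
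\bibitem{BSTV} Bolte, J., Sabach, S., Teboulle, M., Vaisbourd, Y.: First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. SIAM J. Optim. \textbf{28} (2018)
\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Accelerated methods for nonconvex optimization. SIAM J. Optim. \textbf{28} (2018)
\bibitem{CFS} Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026)
\bibitem{CLO} Chen, Y., Lan, G., Ouyang, Y.: Optimal primal-dual methods for a class of saddle point problems. SIAM J. Optim. \textbf{24} (2014)
\bibitem{DLR} Dempster, A.P., Laird, N.M., Rubin, D.B.: Maximum likelihood from incomplete data via the EM algorithm. J. R. Stat. Soc. B \textbf{39} (1977)
\bibitem{GL} Ghadimi, S., Lan, G.: Accelerated gradient methods for nonconvex nonlinear and stochastic programming. Math. Program. \textbf{156} (2016)
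\bibitem{Guler} G\"uler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. \textbf{29} (1991)
\bibitem{HLG} Hien, L.T.K., Leplat, V., Gillis, N.: Block majorization minimization with extrapolation and application to $\beta$-NMF. SIAM J. Math. Data Sci. (2025)
\bibitem{Hofmann} Hofmann, T.: Probabilistic latent semantic analysis. In: UAI (1999)
\bibitem{KS} Kovachki, N.B., Stuart, A.M.: Continuous time analysis of momentum methods. J. Mach. Learn. Res. \textbf{22} (2021)
\bibitem{KKS} Kunstner, F., Kumar, R., Schmidt, M.: Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. In: AISTATS (2021)
\bibitem{Lange} Lange, K.: A gradient algorithm locally equivalent to the EM algorithm. J. R. Stat. Soc. B \textbf{57} (1995)
\bibitem{LeeSeung} Lee, D.D., Seung, H.S.: Algorithms for non-negative matrix factorization. In: NIPS (2000)
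\bibitem{LCU} Lesens, D., Cohen, J.E., U\c{c}ar, B.: An efficient Newton algorithm for nonnegative matrix factorization with the Kullback--Leibler divergence. arXiv:2607.13919 (2026)
\bibitem{Mairal} Mairal, J.: Optimization with first-order surrogate functions. In: ICML (2013)
\bibitem{Nesterov} Nesterov, Y.: A method for solving the convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR \textbf{269} (1983)
\bibitem{TFT} Takahashi, S., Fukuda, M., Tanaka, M.: New Bregman proximal type algorithms for solving DC optimization problems. Comput. Optim. Appl. \textbf{83} (2022)
\bibitem{TTI} Takahashi, S., Tanaka, M., Ikeda, S.: Majorization-minimization Bregman proximal gradient algorithms for NMF with the Kullback--Leibler divergence. arXiv:2405.11185 (2024)
\bibitem{WCP} Wen, B., Chen, X., Pong, T.K.: A proximal difference-of-convex algorithm with extrapolation. Comput. Optim. Appl. \textbf{69} (2018)
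\bibitem{YTT} Yamashita, Y., Takahashi, S., Takeda, A.: Accelerated Bregman proximal gradient methods from dual geometric perspectives. arXiv:2609.34773 (2026)
\bibitem{Zhang} Zhang, X., Barrio, R., Mart\'inez, M.A., Jiang, H., Cheng, L.: Bregman proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. IEEE Access \textbf{7} (2019)
\end{thebibliography}

\end{document}
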